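# Crosspoint Buffer Requirements of Distributed Scheduling with Strict-Priority Outputs

Claude

*Autonomous unpublished manuscript*

**Abstract**—Ye, Shen and Panwar showed that the ports of a crosspoint buffered switch can coordinate through the buffers themselves, and that one cell per crosspoint is enough for 100% throughput. Their outputs take an active part in the protocol. We determine how far this conclusion extends when the outputs are fixed work-conserving arbiters, with $C$ strict priority levels assigned to flows and round-robin service within a level. We assume Bernoulli traffic and no speedup. Inputs see only their own queues and buffers, and may be tuned to a bound on the load. With one level, one cell still gives 100% throughput. With two levels, it may not. In general, $2C-1$ cells per crosspoint suffice, and there are switches in which every distributed algorithm needs at least $2C-3$, although a centralized scheduler needs only one. At load $1-\epsilon$, the worst-case requirement over switch sizes and level assignments is $\Theta(\min\{C,\log(1/\epsilon)\})$ cells. The lower bounds allow unbounded memory and shared randomness. The algorithms are deterministic, but they use long frames and are not designed for low delay.

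## I. Introduction

As switches become larger and faster, it becomes harder to collect the state of all linecards at one scheduler. Maximum weight matching (MWM) provides 100% throughput [2], but it needs that state in every slot. A small buffer at each crosspoint lets the ports decide separately. An $N\times N$ fabric has $N^2$ such buffers, so their size is a main design cost.

Crosspoint buffered switches achieve 100% throughput with a speedup of 2 [3]. Without speedup, simple algorithms with round-robin outputs do so under uniform traffic [4], [5]. For general traffic, the guarantee of Giaccone, Leonardi and Shah [6] approaches 100% as the buffers grow without bound. Two cells suffice if the rates are given and both inputs and outputs follow smooth schedules [7].

The closest work is DISQUO, by Ye, Shen and Panwar [1]. They observed that buffer occupancies carry implicit messages, and used this to obtain 100% throughput with one-cell buffers. Their outputs run a dedicated algorithm. Their stability theorem uses weights that depend on the load margin and on the largest queue in the switch.

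Can the linecards achieve this alone, with ordinary arbiters at the outputs? We consider arbiters that combine strict priority with round-robin. Priorities in buffered crossbars have been studied as an architectural problem [8]. We know of no earlier bound on what they cost an arbitrary distributed algorithm.

Our starting point is that strict priority makes implicit message passing *one-way*. A flow can sense the flows above it, but nothing it does is visible to them. Each level must therefore choose its slots without knowing what the lower levels need. We show that the resulting rounding errors add up and have to be stored in the buffers. For Bernoulli traffic without speedup, we prove the following.

- For every $N$ and $\epsilon\in(0,1/2]$, a deterministic algorithm with no explicit messages sustains load $1-\epsilon$ with $\min\{2C-1,\,O(\log(1/\epsilon))\}$ cells per crosspoint (Theorem 1). Plain round-robin outputs thus need only one cell.
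- If levels are assigned to inputs and all $C$ levels occur, every distributed algorithm needs $\Omega(\min\{C,\log(1/\epsilon)\})$ cells (Theorem 2). If the outputs share a strict ranking of all $N$ inputs, 100% throughput takes $\Theta(N)$ cells.
- For every $C\ge2$, there is a switch in which 100% throughput needs at least $\max\{2,2C-3\}$ cells (Theorem 3). The constant 2 in the upper bound is therefore optimal.

MWM never sends two cells to one output in the same slot. It works with one-cell buffers whatever the priorities are, so these bounds separate distributed from centralized scheduling on the same fabric.

The lower bounds adapt Schmidt's argument on irregularities of distribution [9] and Hyers' argument for approximately additive functions [11]. The factor 2 reflects the rounding obstruction in Tijdeman's chairman assignment problem [10]. The algorithm uses frames and matrix decomposition as in [12], [16], the rounding of Shmoys and Tardos [13], and a vector balancing procedure of Aden-Ali [14], which builds on [15].

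Section II collects the tools. Section III defines the switch and gives the algorithm. Section IV proves the lower bounds, and Section V concludes. The longer proofs are in the Appendix.

## II. Preliminaries

### A. Mean Oscillation

A *process* is a sequence of real random variables $X(0),X(1),\dots$ with uniformly bounded increments. For a finite set $I$ of times, let $\operatorname{osc}_I X=\max_I X-\min_I X$.

Time averages under an arbitrary algorithm need not converge. We therefore fix a Banach limit $\operatorname{Lim}$, which is a positive linear extension of the limit to all bounded sequences. For uniformly bounded random variables $Z(t)$, put
$$\langle Z\rangle=\operatorname{Lim}_{T}\ \frac1T\sum_{t=1}^{T}E\,Z(t).$$
This average is linear, monotone and unchanged by time shifts. Applied to the indicator of an event, it gives the *frequency* of that event.

**Definition 1.** The *mean oscillation* of $X$ at scale $L$ is $\omega_L(X)=\langle\operatorname{osc}_{[t,t+L]}X\rangle$. We write $\|X\|=\sup_L\omega_L(X)$.

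Both quantities are seminorms, the second possibly infinite, and $\omega_L$ is nondecreasing in $L$.

**Definition 2.** A *$\delta$-counter* is a process $S(t)=\pm(D(t)-\delta t)$, where $D$ is integer valued, has increments in $\{0,1\}$, and increases with frequency at most $\delta$.

A $\delta$-counter satisfies
$$\omega_L(S)\le2\delta L.\tag{1}$$

The next lemma is Schmidt's inductive step [9] in the form we need. It assumes no independence between $X$ and $S$.

**Lemma 1.** For any process $X$ and any $\frac1{16L}$-counter $S$,
$$\max\{\omega_{9L}(X),\ \omega_{9L}(X+S)\}\ge\omega_L(X)+\tfrac18 .$$

*Proof:* Let $I=[t,t+L]$, $I'=[t+8L,t+9L]$ and $I^*=[t,t+9L]$. The difference $S(t+8L)-S(t)$ is an odd multiple of $1/2$. If it is positive, then
$$\operatorname{osc}_{I^*}(X+S)\ge\max_{I'}X-\min_IX+\tfrac12-\operatorname{osc}_IS-\operatorname{osc}_{I'}S,$$
$$\operatorname{osc}_{I^*}X\ge\max_IX-\min_{I'}X .$$
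If it is negative, exchange $I$ and $I'$. The sum of the two inequalities is the same in both cases. Averaging this sum and using (1) gives
$$\omega_{9L}(X+S)+\omega_{9L}(X)\ge2\omega_L(X)+\tfrac12-\tfrac14 .\qquad∎$$

### B. Online Vector Balancing

**Lemma 2** (Aden-Ali [14, Theorem 1 and Algorithm 2]). There is a randomized procedure whose state is a randomly initialized triple $g_1,g_2,g_3\in\mathbb R^N$, with the following properties. On receiving a vector $v$ of Euclidean length at most 1, it chooses a sign and adds a multiple of $v$ to each $g_k$. These choices depend only on $v$, the products $g_k\cdot v$, and a fresh uniform random variable. For every fixed finite sequence of such vectors, the signed sum is a sum of three possibly dependent standard Gaussian vectors.

By Hölder's inequality, each coordinate $z$ of the signed sum satisfies
$$E\,e^{\theta z}\le e^{9\theta^2/2}\quad\text{for all real }\theta .\tag{2}$$
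Note that a step reads and changes only the coordinates in which $v$ is nonzero.

## III. A Distributed Algorithm for a Switch with Fixed Output Arbiters

### A. Crosspoint Buffered Switch with Priorities

The switch has $N$ inputs and $N$ outputs and starts empty. Flow $(i,j)$ has an unbounded virtual output queue at input $i$, of length $Q_{ij}(t)$, and a crosspoint buffer of $K\ge1$ cells. It also has a fixed *level* $\ell_{ij}\in\{1,\dots,C\}$, where level 1 is the best. Each slot $t=1,2,\dots$ has three steps.

1. Input $i$ receives at most one cell, destined for output $j$ with probability $\lambda_{ij}$. Arrivals are independent across inputs and slots.
2. Each input may *write* one queued cell into the buffer of its flow, if that buffer is not full.
3. Each output that has a nonempty buffer *reads* one cell from its best nonempty level. Each level has its own round-robin pointer.

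Only cells that have arrived can be written; there are no control cells. The *load* is the largest row or column sum of $\lambda$.

**Definition 3.** An algorithm is *distributed* if the decisions of each input depend only on the time, the history of its own arrivals and crosspoint buffers, and a random seed. The seed is independent of the arrivals and may be shared by all inputs.

**Definition 4.** An algorithm *sustains load $1-\epsilon$* if $\sup_t E\sum_{i,j}Q_{ij}(t)<\infty$ for every $\lambda$ of load at most $1-\epsilon$. The algorithm may depend on $N$, $K$, the levels and $\epsilon$, but not on $\lambda$. A switch *admits 100% throughput* if every load below 1 is sustained by some distributed algorithm.

Throughout this section, $0<\epsilon\le1/2$.

### B. Scheduling Algorithm

A nonnegative matrix $r$ defines a directed graph on the inputs. There is an arc $i\to i'$ if $r_{ij}>0$, $r_{i'j}>0$ and $\ell_{ij}\le\ell_{i'j}$ for some $j$. Let $U(i)$ consist of $i$ and all inputs with a path to $i$. These are the inputs from which $i$ will be able to hear. The rows of $r$ indexed by $U(i)$ determine $U(i')$ for every $i'\in U(i)$. They also determine the strongly connected component of $i$.

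Let $P=\lceil4N/\epsilon\rceil$. Let $\mathcal R$ be the finite set of nonnegative matrices whose entries are multiples of $1/P$ and whose row and column sums are at most $1-\epsilon/4$.

**Definition 5.** A *plan with burst $b$* consists of a period $T_0$ and, for each $r\in\mathcal R$, a $T_0$-periodic assignment of at most one output to each input in each slot, such that:

- (a) flow $(i,j)$ is assigned at least $r_{ij}T_0$ slots per period;
- (b) in any $n$ consecutive slots, each output is assigned at most $n+b$ times;
- (c) the assignment of input $i$ is determined by the rows of $r$ indexed by $U(i)$.

**Lemma 3.** There is a plan with burst $2C-2$.

*Proof:* See Appendix A. ∎

**Lemma 4.** There is a plan with burst $18\lceil3\log_2(16/\epsilon)\rceil$.

*Proof:* See Appendix B. ∎

Fix a plan with burst $b$, let $K=b+1$, and let $M$ be a large multiple of $PT_0$. Time is divided into frames of equal length. A cell becomes *eligible* at the start of the frame after its arrival. At the start of a frame, input $i$ computes
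$$r_{ij}=\lfloor PA_{ij}/M\rfloor/P,$$
where $A_{ij}$ counts the arrivals of flow $(i,j)$ in the previous frame. The frame has four phases.

> **Input Scheduling Algorithm**
>
> 1. *Signalling, $F_1$ slots.* Learn the rows of $r$ indexed by $U(i)$, as described below.
> 2. *Rotation, $NM/P$ slots.* In the $s$-th slot, serve output $i+s \bmod N$.
> 3. *Plan, $M$ slots.* Follow the plan. Stay idle if the rows learned belong to no matrix in $\mathcal R$.
> 4. *Flush, $NK$ slots.* Write nothing.

In phases 2 and 3, a write takes place if the flow has an eligible cell and its buffer has room. Phase 2 creates no contention, and phase 4 leaves all buffers empty.

### C. Distributed Implementation

**Lemma 5.** Suppose that all $r_{ij}\le2$. There is an $F_1$ depending only on $N$ and $P$ such that, if $M\ge PF_1$, phase 1 can be carried out and ends with empty buffers.

*Proof:* Consider a triple $(i,i',j)$ with $i\ne i'$ and $\ell_{ij}\le\ell_{i'j}$. Sending one bit takes three slots, during which all other inputs are silent. The sender $i$ takes part only if $r_{ij}>0$, and the receiver $i'$ only if $r_{i'j}>0$.

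The sender writes a cell for output $j$ in the first slot exactly when the bit is 1. The receiver writes a cell for $j$ in the first slot. If that cell is read at once, the receiver writes another in the second slot. It decodes 1 exactly when one of its cells has to wait.

If the sender writes nothing, no cell waits. Otherwise, either the sender wins the first slot, or the levels are equal and round-robin gives the sender the second slot. In both cases a cell of the receiver waits. Both buffers are empty after the third slot.

Each input keeps a list of known rows, initially only its own. Encode lists by words of fixed length, with the zero word denoting the empty list. In a round, every triple in turn carries the list of its sender. After $N$ rounds, input $i$ knows exactly the rows indexed by $U(i)$. A flow with $r_{ij}>0$ begins with at least $M/P\ge F_1$ eligible cells, so it never runs out. ∎

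### D. System Stability

**Theorem 1.** For every $N$, every assignment of levels in $\{1,\dots,C\}$ and every $\epsilon\in(0,1/2]$, a deterministic distributed algorithm sustains load $1-\epsilon$ with
$$K=\min\big\{2C-1,\ \ 18\lceil3\log_2(16/\epsilon)\rceil+1\big\}.$$

*Proof:* Use the better of the two plans. The frame length is $F=F_1+NM/P+M+NK$. For large $M$ we have $F\le(1+\epsilon/2)M$. Then $r_{ij}\le2$, and Lemma 5 applies.

Call a frame *good* if its matrix $r$ lies in $\mathcal R$. Each row or column sum of $A$ is a sum of independent Bernoulli variables, with mean at most $(1-\epsilon)F\le(1-\epsilon/2)M$. By the Chernoff bound, the probability of a bad frame is exponentially small in $M$.

Consider phase 3 of a good frame, and ignore the buffer limit for the moment. Just after the writes in the $n$-th slot of a busy period, an output has received at most $n+b$ cells and has read $n-1$. It therefore holds at most $b+1=K$ cells in total, and the limit never blocks a write. So flow $(i,j)$ has at least
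$$r_{ij}M+M/P\ge A_{ij}+1$$
opportunities to write in phases 2 and 3.

Let $Z_n$ be the number of eligible cells of this flow left at the end of frame $n$. Then $Z_n\le(Z_{n-1}+\zeta_n)^+$, where $\zeta_n=-1$ for a good frame and $\zeta_n=F$ otherwise. For $n\ge2$ the $\zeta_n$ are i.i.d. and bounded, and their mean is negative for large $M$. A reflected random walk with such steps has bounded expectation. During frame $n$ the queue length is at most $Z_{n-1}+2F$, which proves stability. ∎

## IV. Lower Bounds on the Buffer Size

In this section, all flows of an input have the same level. The proofs remain valid if each input is also told its own row of $\lambda$.

### A. Isolation

Fix a distributed algorithm that sustains load $1-\epsilon$. A *configuration* is a nonnegative matrix $\nu$ with row and column sums at most 1. It stands for the traffic $\lambda=(1-\epsilon)\nu$. Its flows are its positive entries, and "rate" will refer to $\nu$.

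We run all configurations on one probability space, with the same seed. The arrival at input $i$ in slot $t$ is generated from row $i$ and a uniform variable attached to $(i,t)$.

**Property 1.** Extend a configuration by giving traffic to unused inputs. Suppose that, at each output, every new flow has a strictly worse level than every old flow. Then the writes and reads of the old flows are unchanged on every sample path.

This follows by induction on time. The old inputs make the same observations. An output reads an old cell whenever one is present, and new cells do not move the pointers of the old levels. In particular, configurations on disjoint sets of ports can be combined without affecting one another.

By stability, flow $(i,j)$ is written and read with frequency $(1-\epsilon)\nu_{ij}$. Let $D_{ij}(t)$ count its reads up to slot $t$, and define
$$S_{ij}(t)=D_{ij}(t)-\nu_{ij}t,\qquad Y_j=\sum_iS_{ij},\qquad x_j=1-\sum_i\nu_{ij}.$$
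Thus $S_{ij}$ is a $\nu_{ij}$-counter. We call $x_j$ the *spare rate* of output $j$.

*The case $\epsilon=0$.* Suppose that a fixed switch admits 100% throughput. Choose an algorithm for each $\epsilon=1/m$, $m\ge2$. Regard each random variable as a family indexed by $m$, and replace $\langle Z\rangle$ by $\operatorname{Lim}_m\langle Z_m\rangle$. All variables that we average are bounded uniformly in $m$. The new average is still linear, monotone and shift invariant, and flow $(i,j)$ now has frequency exactly $\nu_{ij}$. Our arguments use only these facts and sample-path inequalities. For such a switch we may therefore take $\epsilon=0$.

### B. Example

We first show that two levels can already defeat one-cell buffers.

**Lemma 6.** The switch with $N=50$, $K=1$ and 25 inputs at each of two levels does not admit 100% throughput.

*Proof:* Suppose that it does, and take $\epsilon=0$. Give the $k$-th level-1 input two private outputs $a_k$ and $b_k$, with rates $1/2$ and $1/3$. Its cells are read as soon as they are written. Let $E_k(t)$ be the event that it writes nothing for $a_k$ in slots $t,t+1$. Let $E'_k(t)$ be the event that it writes nothing for $b_k$ in slots $t,t+1,t+2$.

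This input is idle with frequency $1/6$. Suppose that it is idle in slot $t+1$ and that neither $E_k(t)$ nor $E_k(t+1)$ holds. Then it writes for $a_k$ in slots $t$ and $t+2$, so $E'_k(t)$ holds. Hence
$$2\langle E_k\rangle+\langle E'_k\rangle\ge1/6.\tag{3}$$

For $k\ne l$, add a level-2 input with rate $1/2$ to each of $a_k$ and $a_l$. By Property 1, the events are unchanged. Both outputs are now idle with frequency zero. On $E_k(t)\cap E_l(t)$, they need four level-2 cells to stay busy for two slots. At most two are present after the writes of slot $t$, and at most one more is written next. So $E_k\cap E_l$ has frequency zero.

For distinct $k,l,m$, add instead two level-2 inputs, with rates $(2/3,1/3,0)$ and $(0,1/3,2/3)$ to $(b_k,b_l,b_m)$. These outputs are then idle with frequency zero. On $E'_k\cap E'_l\cap E'_m$ they need nine level-2 cells in three slots, and at most $4+2+2$ are available. This event also has frequency zero.

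It follows that $\sum_k\langle E_k\rangle\le1$ and $\sum_k\langle E'_k\rangle\le2$. Summing (3) gives $25/6\le4$, a contradiction. ∎

### C. Impact of the Load

The example extends to a general principle. The upper levels must keep the outputs smooth, because they cannot tell whether a lower input needs the spare slots. Write $\kappa=K+2\epsilon L$.

**Lemma 7.** Consider a configuration and a set $J$ of outputs with $\sum_{j\in J}x_j=1$. Suppose that some unused input has a worse level than all flows into $J$. Then
$$\omega_L\Big(\sum_{j\in J}Y_j\Big)\le|J|\,\kappa .$$

*Proof:* Give the unused input rate $x_j$ to each $j\in J$. By Property 1, the old flows are unchanged. Up to slot $t$, let $W(t)$ count the slots in which the new input does not write, and let $V(t)$ count the idle slots of all outputs in $J$. Let $B(t)\in[0,|J|K]$ be the number of new cells in the buffers at the end of slot $t$. Counting the reads at $J$ gives
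$$|J|t-V=\Big(\sum_{j\in J}Y_j+(|J|-1)t\Big)+(t-W-B),$$
where $Y_j$ refers to the old configuration. So $\sum_JY_j=B+W-V$. The new input and the outputs in $J$ all have total rate 1. Hence $\omega_L(W)=\epsilon L$ and $\omega_L(V)=|J|\epsilon L$, and the bound follows. ∎

To bound a single output, we *reserve* one input of level $C$, three inputs of better levels, and three outputs. For $k=1,2,3$ and $x\in[0,1]$, let the $k$-th of the three inputs send only to the $k$-th reserved output, at rate $1-x$. Denote the process $Y$ of that output by $R^k_x$.

**Lemma 8.** We have $\omega_L(R^k_x)\le11\kappa$ for all $k$ and $x$. In any configuration that uses no reserved port and no input of level $C$, every output satisfies $\omega_L(Y_j)\le13\kappa$.

*Proof:* Let $\beta=\sup_{k,x}\omega_L(R_x^k)$, which is finite by (1). For $x\le1/2$,
$$2R^1_x=(R^1_x+R^2_x+R^3_{1-2x})+(R^1_x+R^3_{1-x})-(R^2_x+R^3_{1-x})-R^3_{1-2x}.$$
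Lemma 7 applies to each bracket, so $\omega_L(R^1_x)\le(7\kappa+\beta)/2$. The same holds for the other superscripts.

For $x>1/2$, pair $R^k_x$ with $R^l_{1-x}$, where $l\ne k$. This gives the bound $2\kappa+(7\kappa+\beta)/2$. Hence $\beta\le11\kappa/2+\beta/2$, that is, $\beta\le11\kappa$. For the last claim, apply Lemma 7 to $Y_j+R^1_{1-x_j}$. ∎

**Theorem 2.** Suppose that levels are assigned to inputs and that all $C\ge5$ levels occur. If a distributed algorithm sustains load $1-\epsilon$, then
$$K\ge\frac1{312}\min\{C-4,\ \lfloor\log_9(1/\epsilon)\rfloor\}.$$

*Proof:* Let $m$ be this minimum. Reserve inputs of levels $C-3,\dots,C$, and fix an unreserved output $j$. For $n=0,\dots,m$, we construct a configuration that uses only output $j$ and levels at most $n$, and has $\omega_{9^n}(Y_j)\ge n/8$.

Start with no traffic. Given configuration $n$, consider adding a flow of rate $1/(16\cdot9^n)$ from an input of level $n+1$. All these rates together sum to less than 1. By Property 1, the addition changes $Y_j$ into $Y_j+S$, where $S$ is the counter of the new flow. By Lemma 1, either adding the flow or omitting it gives configuration $n+1$.

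Since $\epsilon9^m\le1$, Lemma 8 yields $m/8\le13(K+2)\le39K$. ∎

Together with $K\ge1$, Theorems 1 and 2 show that the worst-case requirement is $\Theta(\min\{C,\log(1/\epsilon)\})$ for all $C\ge1$ and $\epsilon\le1/2$.

### D. Impact of the Number of Levels

We now obtain the sharp constant. We show that each level after the first can be forced to add almost 2 to the oscillation of an output. We also make the oscillations of many outputs add up, so that the loss in Lemma 8 becomes negligible.

Let $d=104CK$, $N_1=1$ and $N_c=dN_{c-1}+1$. A *$c$-pool* consists of $N_c$ unreserved outputs and $N_c$ unreserved inputs of each level $1,\dots,c$.

**Lemma 9.** Suppose that the switch admits 100% throughput, and take $\epsilon=0$. Let $1\le c<C$ and $\xi>0$, and let $X$ be a process with $\|X\|<\infty$. Every $c$-pool carries a configuration with an output $j$ in the pool such that $0<x_j<\xi$ and
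$$\|X+Y_j\|\ge\|X\|+2c-1-\frac{c}{2C}.$$

*Proof:* See Appendix C. ∎

**Theorem 3.** For every $C\ge2$, there are a size $N=C^{O(C)}$, an assignment of $C$ levels to the inputs, and an $\epsilon>0$, such that every distributed algorithm sustaining load $1-\epsilon$ needs
$$K\ge\max\{2,\ 2C-3\}.$$

*Proof:* Lemma 6 covers $C=2$. Let $C\ge3$. An algorithm for smaller buffers also runs with larger ones, so it suffices to exclude $K=2C-4$. Put $p=24K+1$, and take $pN_{C-1}+3$ inputs of each level. The switch then contains the reserved ports and $p$ disjoint $(C-1)$-pools.

Suppose that it admits 100% throughput. Apply Lemma 9 to the pools in turn, with $\xi=1/p$ and with $X$ equal to the sum of the processes $Y_j$ already obtained. This sum has finite seminorm by Lemma 8. We get outputs $j_1,\dots,j_p$ with total spare rate $x<1$ and
$$\Big\|\sum_kY_{j_k}\Big\|\ge p\big(2C-3-\tfrac12\big)=p\big(K+\tfrac12\big).$$
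Combine the $p$ configurations, and add the first reserved output with spare rate $1-x$. Lemmas 7 and 8 give
$$\Big\|\sum_kY_{j_k}\Big\|\le(p+1)K+\|R^1_{1-x}\|\le pK+12K.$$
Hence $p\le24K$, a contradiction. ∎

### E. Discussion

The lower bounds use stability only through the long-run service rates, so they also exclude mean rate stability. They do not depend on how ties within a level are broken. Such ties occur only between the two added inputs in Lemma 6, where their resolution plays no role.

The proof of Theorem 2 uses the arbiters only through Property 1. It therefore also covers programmable outputs that may idle, as in [1], whenever the resulting scheduler has that property. The cost in Theorem 2 is a cost of shielding the upper levels from the lower ones.

## V. Conclusion

For Bernoulli traffic without speedup, one-cell buffers give 100% throughput even when the outputs are plain round-robin arbiters and the inputs exchange no messages. Strict priorities limit this result. With $C\ge2$ levels, the worst-case requirement lies between $\max\{2,2C-3\}$ and $2C-1$ cells. At load $1-\epsilon$, it is $\Theta(\min\{C,\log(1/\epsilon)\})$ cells.

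The remaining additive gap, of at most two cells, is open. The throughput losses exhibited by our examples are numerically small, and we have not optimized them. It would also be useful to reach the same buffer sizes with short frames and low complexity.

## Appendix

### A. Proof of Lemma 3

Fix $r\in\mathcal R$ and a strongly connected component $\Gamma$. For each output $j$ to which $\Gamma$ sends, put $\mu_{\Gamma j}=\sum_{i\in\Gamma}r_{ij}$, with one exception. If $\Gamma$ has a positive flow of level $C$ into $j$, use the larger value
$$\mu_{\Gamma j}=1-\sum_{i\notin\Gamma}r_{ij}.$$
In that case every input sending to $j$ has an arc into $\Gamma$. So each $i\in\Gamma$ can compute these numbers from the rows indexed by $U(i)$.

Form a bipartite graph. Its left vertices are $(i,t)$, for $i\in\Gamma$ and $1\le t\le P$. Its right vertices are $(j,n)$, for $1\le n\le\mu_{\Gamma j}P$. Attach to $(j,n)$ the real interval $\big((n-1)/\mu_{\Gamma j},\,n/\mu_{\Gamma j}\big]$. Give the edge between $(i,t)$ and $(j,n)$ a weight of $r_{ij}$ times the length of the overlap of this interval with $(t-1,t]$.

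The weights are rational and sum to at most 1 at every vertex. The edges of flow $(i,j)$ have total weight $r_{ij}P$. By the Birkhoff–von Neumann theorem, the weights are the average of a finite list of matchings that use only edges of positive weight. Choose this list by a fixed rule, and play its matchings cyclically in blocks of $P$ slots. This gives (a) and (c). A common period exists because $\mathcal R$ is finite.

For (b), fix $j$. In each block, give every unmatched vertex $(j,n)$ a fictitious assignment in a slot that overlaps its interval in positive length. This can only increase the counts. The number of assignments from $\Gamma$ to $j$ up to slot $t$ now lies between $\lfloor\mu_{\Gamma j}t\rfloor$ and $\lceil\mu_{\Gamma j}t\rceil$.

Inputs sending to $j$ at the same level belong to one component. Thus at most $C$ components send to $j$, at most one uses the exception, and $\sum_\Gamma\mu_{\Gamma j}\le1$. There are two cases.

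- If at most $C-1$ components send to $j$, any $n$ consecutive slots contain at most $n+2(C-1)$ assignments.
- If exactly $C$ do, level $C$ occurs and $\sum_\Gamma\mu_{\Gamma j}=1$. The count up to slot $t$, minus $t$, is then an integer of absolute value less than $C$. Any $n$ consecutive slots again contain at most $n+2(C-1)$ assignments. ∎

### B. Proof of Lemma 4

Let $\gamma=\epsilon/16$, $h=\lceil3\log_2(1/\gamma)\rceil$ and $T=2^h$. For $r\in\mathcal R$, put $r'=r/(1-3\gamma)$. Its row and column sums are at most $(1-4\gamma)/(1-3\gamma)\le1-\gamma$.

Order the inputs by increasing $|U(i)|$, breaking ties by index. If $i'$ precedes $i$ and both send to a common output, then $i'\in U(i)$. Otherwise there would be an arc $i\to i'$, giving $U(i)\subsetneq U(i')$.

*A random block of $T$ slots.* Each input $i$ draws $T$ independent tickets. A ticket is marked $j$ with probability $r'_{ij}$ and is blank otherwise. The tickets are placed in slots by repeated halving.

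For a dyadic interval $I$ of at least two slots, each input holds $|I|$ tickets and pairs them in the order drawn. A pair marked $(j,j')$ gives the vector $(e_j-e_{j'})/\sqrt2$, where $e_j$ is a unit coordinate vector and a blank contributes zero. Feed these vectors, in the order of the inputs, to an independent copy of the procedure in Lemma 2. A plus sign sends the first ticket to the left half of $I$ and the second to the right half. A minus sign does the reverse. In the end, each input has one ticket in each slot.

Next, input $i$ examines the tickets marked $j$ that belong to it or to its predecessors, whether withdrawn or not. It withdraws all its own tickets marked $j$ if the examined tickets number more than $T$ in the block, or more than $n+9h$ in some $n$ consecutive slots. The surviving tickets are the assignments.

The assignments to $j$ obey both limits, as one sees by considering the last input with a surviving ticket marked $j$. Any interval consists of whole blocks and at most two partial blocks. So every concatenation of blocks satisfies (b) with $b=18h$.

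*Locality.* Use one seed for all $r$. It contains a uniform variable for each ticket, an initial state for each interval, and a uniform variable for each combination of interval, input and pair number. The steps of input $i$ read only coordinates $j$ with $r_{ij}>0$. Any predecessor that has changed such a coordinate, or holds a ticket marked $j$, lies in $U(i)$. By induction on the depth of $I$ and on the order of the inputs, the steps and assignments of $i$ depend only on the seed and the rows indexed by $U(i)$. For a fixed seed, this is (c).

*Withdrawals are rare.* Condition on a given ticket being marked $j$. The number of other tickets marked $j$ has mean at most $(1-\gamma)T$ and variance at most $T$. By Chebyshev's inequality, the total exceeds $T$ with probability at most $1/(\gamma^2T)\le\gamma$.

Now condition on all marks. Let $a(t)$ count the tickets marked $j$ in slots $1,\dots,t$, before withdrawals, and put $H(t)=a(t)-ta(T)/T$. Let $\Delta(I)$ be the number of these tickets in the left half of $I$ minus the number in the right half. At the midpoint of $I$, the value of $H$ exceeds the average of its endpoint values by $\Delta(I)/2$. Since $H(0)=H(T)=0$, it follows that
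$$H(t)=\sum_{k=1}^{h}c_k\,\Delta(I_k),$$
with one interval $I_k$ at each depth and deterministic coefficients $c_k\in[0,1/2]$.

Given the choices at smaller depths, the vectors for $I_k$ are fixed. By (2), the conditional expectation of $e^{\theta\Delta(I_k)}$ is at most $e^{9\theta^2}$. Therefore $E\,e^{\pm H(t)}\le e^{9h/4}$, and
$$\Pr\Big(\max_t|H(t)|>9h/2\Big)\le2^{h+1}e^{-9h/4}\le2^{-h}\le\gamma .$$

If $a(T)\le T$ and $\max_t|H(t)|\le9h/2$, no ticket marked $j$ is withdrawn. So a flow with $r_{ij}>0$ keeps at least $(1-2\gamma)r'_{ij}T>r_{ij}T$ tickets in expectation.

There are finitely many triples $(r,i,j)$. By the law of large numbers, some finite list of seeds gives every one of them an average of at least $r_{ij}T$ tickets per block. Playing the corresponding blocks cyclically gives (a). ∎

### C. Proof of Lemma 9

Let $\eta=1/(8C)$ and $q=16C$, so that $2/q=13K/d=\eta$. For a positive integer $u$, define the grid
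$$G=G(t)=\{t+nu:\ 0\le n<q^d\}.$$
Its number of points does not depend on $u$. We first show that a slow counter cannot cancel oscillation that is already present.

**Lemma 10.** Let $\|X\|<\infty$. For all sufficiently large $u$, every $\delta$-counter $S$ with $\delta\le1/u$ satisfies
$$\|X+S\|\ge\|X\|+\langle\operatorname{osc}_GS\rangle-\eta .$$

*Proof:* Let $I_n=[t+nu,t+nu+L]$, and let $I^*=[t,t+L']$ contain all the $I_n$. Put
$$z_n=\operatorname{osc}_{I^*}X-\operatorname{osc}_{I_n}X+\operatorname{osc}_{I_n}S\ge0 .$$
Then
$$\max_{I_n}(X+S)\ge\max_{I^*}X+S(t+nu)-z_n,$$
$$\min_{I_n}(X+S)\le\min_{I^*}X+S(t+nu)+z_n .$$
Use the first inequality where $S$ is largest on $G$, and the second where it is smallest. This gives
$$\operatorname{osc}_{I^*}(X+S)\ge\operatorname{osc}_{I^*}X+\operatorname{osc}_GS-2\sum_nz_n .$$
By (1), $\langle z_n\rangle\le\|X\|-\omega_L(X)+2L/u$. Choose $L$, and then $u$, large enough that this is at most $\eta/(2q^d)$. Average, and let $L'\to\infty$. ∎

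The next lemma shows that, if many suitable counters have a nearly constant sum, their average oscillation is at least about 2.

**Lemma 11.** Every $\frac1{qu}$-counter has oscillation at least $1-1/q$ on $G$. If $S_k$ is a $\frac1{q^ku}$-counter for $k=1,\dots,d$, then on every sample path
$$\sum_k\operatorname{osc}_GS_k+\operatorname{osc}_G\Big(\sum_kS_k\Big)\ge2d\,(1-1/q).$$

*Proof:* We have $S_k(t+nu)\equiv S_k(t)\mp n/q^k \pmod 1$. Write $n=\sum_{k=1}^d a_kq^{k-1}$ in base $q$. The residue of $S_k$ depends only on $a_1,\dots,a_k$. As $a_k$ varies, it runs through $q$ equally spaced points. Choosing the digits in order, we can place each residue in any prescribed half-open arc of length $1/q$.

Hence there is an $s\in G$ at which every $S_k(s)-\min_GS_k$ has fractional part at least $1-1/q$. These differences are nonnegative, so each is at least $1-1/q$. Applied to $S_1$ alone, this proves the first claim.

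In the same way, there is an $s'\in G$ with $\max_GS_k-S_k(s')\ge1-1/q$ for all $k$. Adding gives
$$\operatorname{osc}_GS_k+S_k(s)-S_k(s')\ge2(1-1/q).$$
Summing over $k$ completes the proof. ∎

We now prove Lemma 9 by induction on $c$. The permitted error is $c/(2C)=4c\eta$.

*Base case.* Let one level-1 input send to one output $j$ at rate $1-1/(qu)$. The output is idle with frequency $x_j=1/(qu)$, and $Y_j(t)$ equals $x_jt$ minus its number of idle slots. Thus $Y_j$ is a $\frac1{qu}$-counter. For large $u$ we have $x_j<\xi$, and Lemmas 10 and 11 give
$$\|X+Y_j\|\ge\|X\|+1-1/q-\eta\ge\|X\|+1-4\eta .$$

*Inductive step.* A $c$-pool contains $d$ disjoint $(c-1)$-pools, a further output $j_0$, and an input $i$ of level $c$. Apply the induction hypothesis to each smaller pool, with the same $X$ and $\xi$, and combine the configurations. We obtain outputs $j_1,\dots,j_d$, with spare rates $x^{(k)}\in(0,\xi)$ and processes $Y^{(k)}$, such that
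$$\|X+Y^{(k)}\|\ge\|X\|+2c-3-4(c-1)\eta .\tag{4}$$
By Lemma 8, $\|Y^{(k)}\|\le13K$. All of these objects are fixed before $u$ is chosen.

Take $u$ so large that $1/u<\min_kx^{(k)}$. Give input $i$ rate $1/(q^ku)$ to each $j_k$, and send the rest of a total rate of 1 to $j_0$. Let $S_k$ be the counter of flow $(i,j_k)$, and let $B_k(t)$ be its buffer content at the end of slot $t$. By Property 1, the new process of output $j_k$ is $Y^{(k)}+S_k$. Its spare rate still lies in $(0,\xi)$.

We claim that $\langle B_k\rangle\to0$ as $u\to\infty$. Suppose that $B_k(t)>0$. By work conservation, either flow $(i,j_k)$ is read during $(t,t+L]$, or better levels use all $L$ slots. In the second case, $Y^{(k)}$ increases by $x^{(k)}L$. Markov's inequality gives
$$\langle B_k\rangle\le K\Big(\frac Lu+\frac{13K}{x^{(k)}L}\Big).$$
Taking $L=\lceil\sqrt u\rceil$ proves the claim.

Let $W$ count the slots in which input $i$ does not write. These slots have frequency zero. Cells for $j_0$ are read at once, so counting the writes of input $i$ gives
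$$\sum_{k=1}^dS_k=-Y_{j_0}-W-\sum_{k=1}^dB_k .$$
Lemma 8 gives $\|Y_{j_0}\|\le13K$ for every $u$. Hence, for large $u$,
$$\Big\langle\operatorname{osc}_G\sum_kS_k\Big\rangle\le13K+q^d\sum_k\langle B_k\rangle\le2d\eta .$$
By Lemma 11, some $k$ satisfies
$$\langle\operatorname{osc}_GS_k\rangle\ge2-2/q-2\eta=2-3\eta .$$

Choose $u$ also large enough that Lemma 10 applies to all $d$ processes $X+Y^{(k)}$. For the index $k$ just found, Lemma 10 and (4) give
$$\|X+Y^{(k)}+S_k\|\ge\|X+Y^{(k)}\|+2-4\eta\ge\|X\|+2c-1-4c\eta .$$
Output $j_k$ has the required properties. ∎
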